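# On the Aubin Property and Uniqueness in Variational Inequalities over Arbitrary Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the variational inequality $p\in F(x)+N_\Omega(x)$ with parameter $p$. Here $\Omega$ is any closed convex set in a separable Hilbert space, and $F$ is a $C^1$ map whose derivatives satisfy Gårding's inequality, which is no restriction in finite dimensions. We prove that the Aubin property of the solution map at $(p,\bar x)$, for all $p$ in the segment from $F(\bar x)$ to $\bar p$, implies strong regularity at $(\bar p,\bar x)$. Consequently, a solution map that is globally Lipschitz in the Hausdorff metric is single-valued, and at the vertex of every closed convex cone the Aubin property is equivalent to strong regularity. In $\mathbb R^n$ we obtain a coderivative test for local uniqueness, and we extend Robinson's determinant criterion for a normal map to be bi-Lipschitz from polyhedra to all closed convex sets. An example shows that Gårding's inequality cannot be dropped.

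**Keywords** Aubin property · Strong regularity · Projection · Normal map · Limiting coderivative

**Mathematics Subject Classifications (2020)** Primary: 49J53 · 49J40 · Secondary: 90C31 · 90C33

## 1 Introduction

Many equilibrium models take the form
$$p\in F(x)+N_\Omega(x),\tag{1.1}$$
where $\Omega$ is a nonempty closed convex subset of a real Hilbert space $H$, $N_\Omega$ is its normal cone map, $F$ is continuously differentiable and $p\in H$ is a parameter. Let $S(p)$ be the set of solutions. The Aubin property [1] says that $S$ is locally Lipschitz as a multifunction. Strong regularity [19] adds that the solution is locally unique. Outrata and Sun [15] computed the limiting coderivative of the projection onto the second-order cone in order to test the first property. This raises the question of when such a test also proves the second.

For polyhedral $\Omega\subset\mathbb R^n$ the two properties coincide [5], a globally Lipschitz solution map of an affine problem is single-valued [9, 13], and global unique solvability is decided by the signs of determinants [20]. The equivalence was later studied at local minimizers of second-order cone and semidefinite programs [3, 4, 14]. Ma and Sun [11] then proved it for all subsets of $\mathbb R^n$ that are $C^2$-cone reducible at each of their points. They also showed that it can fail at a single point of a general convex set in $\mathbb R^3$.

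Our aim is to show that Lipschitz stability nevertheless forces uniqueness over *every* closed convex set, provided stability is required along one segment. We assume that $H$ is separable and that the derivative $M=F'(\bar x)$ satisfies *Gårding's inequality*
$$\langle Mu,u\rangle\ge\alpha\|u\|^2-\|Qu\|^2\quad\forall u\in H\tag{1.2}$$
with some $\alpha>0$ and some compact linear operator $Q$. Every matrix satisfies (1.2), and so do the usual elliptic operators with lower-order terms.

Let $\bar x\in S(\bar p)$. Then $\bar x$ solves (1.1) for every $p$ between $F(\bar x)$ and $\bar p$. Theorem 2 states that the Aubin property at all these pairs $(p,\bar x)$ implies strong regularity at all of them. The essential case $\bar p=F(\bar x)$ is proved in Section 2. Section 3 derives the general case, a global uniqueness theorem, the equivalence at the vertex of an arbitrary cone, and the finite-dimensional criteria.

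The closest earlier result is the index theorem [11, Theorem 3.4]. It applies to arbitrary convex sets in $\mathbb R^n$ when $\bar p=F(\bar x)$, but assumes that all nearby solutions are isolated. By a theorem of Fusek [8], the Aubin property ensures this if the projection onto $\Omega$ is directionally differentiable. Our Theorem 1 therefore follows from [11] for such sets in $\mathbb R^n$. Projections need not be directionally differentiable, however, even in the plane [22]. For general Lipschitz maps, isolatedness is the discreteness question for Lipschitz quotients raised in [2].

We use neither isolatedness nor degree theory. Our starting point is the parameter in $[0,1]$ that appears in the B-subdifferential at the vertex in [15, Lemma 1 (iv)]. It arises from rescaling a normal vector while keeping its foot fixed. This rescaling is available for any convex set, and we show that it cannot make two distinct solutions merge. We combine it with Mosco convergence [12], generic continuity [7], and touching by paraboloids as in [10]. Lemma 3 is an infinite-dimensional counterpart of the finite descent in [11].

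We write $\Pi_\Omega$ for the metric projection, $C^\circ$ for the polar of a cone $C$, $T_\Omega(x)=N_\Omega(x)^\circ$ for the tangent cone, $\delta_\Omega$ for the indicator function and $\mathbb B$ for the closed unit ball. Weak convergence is denoted by $\rightharpoonup$. All Hilbert spaces are real and separable.

A multifunction $S$ has the *Aubin property* with modulus $\kappa$ around a point $(\bar p,\bar x)$ of its graph if there are neighborhoods $\mathcal U$ of $\bar p$ and $\mathcal V$ of $\bar x$ such that
$$S(p)\cap\mathcal V\subset S(p')+\kappa\|p-p'\|\mathbb B\quad\forall p,p'\in\mathcal U.\tag{1.3}$$
We call $S$ *strongly regular* there if, for suitable neighborhoods, $p\mapsto S(p)\cap\mathcal V$ is single-valued and Lipschitz on $\mathcal U$. Given (1.3), it suffices that these sets contain at most one point.

For a Lipschitz map $f$ on $\mathbb R^n$, the limiting coderivative $D^*f(z)(u)$ equals the limiting subdifferential of $\langle u,f(\cdot)\rangle$ at $z$, see [21]. The B-subdifferential $\bar\partial_Bf(z)$ consists of the limits of Jacobians $f'(z_k)$ with $z_k\to z$.

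## 2 Uniqueness at Points with Zero Normal

Throughout this section, $M$ is a bounded linear operator satisfying (1.2), and
$$S_\Omega:=(M+N_\Omega)^{-1}.$$
We use two consequences of (1.2).

(G1) If $u_k\rightharpoonup u$ and $\limsup\langle M(u_k-u),u_k-u\rangle\le0$, then $u_k\to u$. In particular, unit vectors $u_k$ with $\langle Mu_k,u_k\rangle\le0$ cannot converge weakly to zero.

(G2) For every closed subspace $E$, the compression $M_E:=\Pi_EM|_E$ is a compact perturbation of a coercive operator. Hence it is Fredholm of index zero.

Fix $\kappa>0$. Call a closed convex cone $C$ *$\kappa$-stable* if
$$S_C(p)\subset S_C(p')+\kappa\|p-p'\|\mathbb B\quad\forall p,p'\in H.$$
Since $0\in S_C(0)$, all values of $S_C$ are then nonempty.

**Lemma 1** *Let $C$ be a closed convex cone and let $\theta_k:H\to[0,\infty]$ be lower semicontinuous convex functions with $\theta_k(0)=0$. Assume that*

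- *$u\in C$ whenever, along a subsequence, $u_k\rightharpoonup u$ and $\theta_k(u_k)$ is bounded;*
- *for each $d\in C$ there are $d_k\to d$ with $\theta_k(d_k)\to0$.*

*Put $S_k:=(M+\partial\theta_k)^{-1}$.*

(i) *If $p_k\to p$ and $u_k\in S_k(p_k)$ is bounded, then every subsequence of $(u_k)$ has a further subsequence converging in norm to a point of $S_C(p)$.*

(ii) *Suppose that, for each $R>0$ and all large $k$, the map $S_k$ satisfies (1.3) with $\mathcal U=\mathcal V=R\mathbb B$. Then $C$ is $\kappa$-stable.*

*Proof* (i) We may assume that $u_k\rightharpoonup u$. The subgradient inequality gives $\theta_k(u_k)\le\langle p_k-Mu_k,u_k\rangle$, so $u\in C$. For $d\in C$ and $d_k$ as in the hypothesis, it also gives
$$\langle Mu_k-p_k,u_k-d_k\rangle\le\theta_k(d_k)\to0.$$
Taking $d=u$ and using (G1), we obtain $u_k\to u$. Passing to the limit for arbitrary $d$ then shows that $u\in S_C(p)$.

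(ii) Let $u\in S_C(p)$, $v:=p-Mu$ and $u_k:=(I+\partial\theta_k)^{-1}(u+v)$. Then $\|u_k\|\le\|u+v\|$. Part (i), with $I$ in place of $M$, yields $u_k\to\Pi_C(u+v)=u$. Thus $u_k\in S_k(p_k)$ with
$$p_k:=Mu_k+u+v-u_k\to p.$$
Given $p'$, for large $k$ choose $u_k'\in S_k(p')$ with $\|u_k'-u_k\|\le\kappa\|p'-p_k\|$, and apply (i). □

**Lemma 2**

(i) *If $x\in\Omega$ and $S_\Omega$ has the Aubin property with modulus $\kappa$ around $(Mx,x)$, then $T_\Omega(x)$ is $\kappa$-stable.*

(ii) *If $C$ is $\kappa$-stable and $y\in C^\circ$, then $C\cap y^\perp$ is $\kappa$-stable.*

(iii) *The intersection of a decreasing sequence of $\kappa$-stable cones $C_k$ is $\kappa$-stable.*

*Proof* We apply Lemma 1 (ii) three times. For (i), let $t_k\downarrow0$ and let $\theta_k$ be the indicator of $(\Omega-x)/t_k$. These sets increase, their union is dense in $T_\Omega(x)$, and
$$S_k(p)=\big(S_\Omega(Mx+t_kp)-x\big)/t_k.$$
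For (ii), take $\theta_k=\delta_C-k\langle y,\cdot\rangle$, so that $S_k(p)=S_C(p+ky)$. For (iii), take $\theta_k=\delta_{C_k}$. In the last two cases one can use $d_k=d$. □

The next lemma gives uniqueness for the parameters at which the vertex is a solution.

**Lemma 3** *If $C$ is $\kappa$-stable, then $S_C(p)=\{0\}$ for every $p\in C^\circ$. Consequently,*
$$\|u\|\le\kappa\operatorname{dist}(Mu,C^\circ)\quad\forall u\in C.\tag{2.1}$$

*Proof* Estimate (2.1) follows from the first assertion, because $u\in S_C(Mu)$ for $u\in C$.

Call a $\kappa$-stable cone $C$ *exceptional* if $Mu\in C^\circ$ for some nonzero $u\in C$. By Lemma 2 (ii), every $\kappa$-stable cone $C$ satisfies
$$p\in C^\circ,\quad 0\ne u\in S_C(p)\quad\Longrightarrow\quad C\cap(p-Mu)^\perp\text{ is exceptional}.\tag{2.2}$$
Indeed, this cone contains $u$, and $\langle Mu,d\rangle=\langle p,d\rangle\le0$ for all its elements $d$. It therefore suffices to show that exceptional cones do not exist. Suppose that they do.

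Consider a chain of exceptional cones with intersection $C$. By the Lindelöf property, $C$ is the intersection of a decreasing sequence $(C_k)$ from the chain, so it is $\kappa$-stable. Choose unit vectors $u_k\in C_k$ with $Mu_k\in C_k^\circ\subset C^\circ$. Then $\langle Mu_k,u_k\rangle\le0$, so by (G1) a weak cluster point $u$ is nonzero. Moreover, $u\in C$ and $Mu\in C^\circ$. Thus $C$ is exceptional, and Zorn's lemma provides a minimal exceptional cone.

From now on, let $C$ be such a cone and $E$ its closed linear span. Choose $0\neq u_0\in C$ with $Mu_0\in C^\circ$. For each $y\in N_C(u_0)$, the cone $C\cap y^\perp$ is exceptional and hence equals $C$. Therefore $N_C(u_0)=E^\perp$ and $T_C(u_0)=E$. By Lemma 2 (i), $E$ is $\kappa$-stable. So $M_E$ is surjective, and it is invertible by (G2).

Put
$$C':=C^\circ\cap E,\qquad Z:=\{p\in C'\setminus\{0\}\mid M_E^{-1}p\in C\}.$$
The cone $C'$ is pointed, so $C'\setminus\{0\}$ is convex. The set $Z$ is relatively closed in it and contains $p_0:=M_Eu_0$.

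It is also relatively open. For $p\in Z$, the nonzero vector $M_E^{-1}p$ belongs to $S_C(p)$. If $p'\in C'$ is close to $p$, stability provides a nonzero $u'\in S_C(p')$. By (2.2) and minimality, $p'-Mu'\in E^\perp$. This means that $M_Eu'=p'$, so $p'\in Z$. By connectedness, we conclude that $M_E^{-1}C'\subset C$.

Let $b:=(M_E^*)^{-1}p_0\ne0$. For $p\in C'$ we have $\langle b,p\rangle=\langle p_0,M_E^{-1}p\rangle\le0$. The bipolar theorem in $E$ gives $b\in C$. Choose $v\in S_C(b)$. Since $b-Mv\in C^\circ$,
$$\|b\|^2\le\langle b,Mv\rangle=\langle p_0,v\rangle\le0,$$
a contradiction. □

**Theorem 1** *Let $\Omega\subset H$ be closed and convex, let $\bar x\in\Omega$, and let $M$ satisfy (1.2). If $S_\Omega$ has the Aubin property around $(M\bar x,\bar x)$, then it is strongly regular there.*

*Proof* Translate so that $\bar x=0$, and write $S$, $N$, $T$ for $S_\Omega$, $N_\Omega$, $T_\Omega$. Let (1.3) hold with $\mathcal U=\mathcal V=\eta\mathbb B$. Put $m:=\|M\|$ and choose $\varepsilon>0$ with
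$$(1+m)(1+2\kappa)\varepsilon<\eta.$$
The graph $G$ of $N$ is a complete metric space. For $(x,y)\in G$ with $\|x\|,\|y\|<\varepsilon$, call $x'$ a *twin* of $(x,y)$ if
$$x'\in S(Mx+y),\qquad x'\ne x,\qquad\|x'\|<(1+2\kappa)\varepsilon.$$
Let $W$ be the set of those pairs that have a twin. It suffices to prove that $W$ is empty. Assume the contrary.

*Step 1: twins survive when the normal is shortened.* Let $x'$ be a twin of $(x,y)$, and put $y':=y+M(x-x')\in N(x')$. The cone $T(x')$ is $\kappa$-stable by Lemma 2 (i). It contains $x-x'$, and $M(x-x')=y'-y$. Hence (2.1) gives
$$\|x-x'\|\le\kappa\|y\|.\tag{2.3}$$
In particular, $\|x'\|<(1+\kappa)\varepsilon$. The Aubin property at $x'$ shows that $W$ is open in $G$.

Let $s\in(0,1]$ satisfy $\kappa m(1-s)\le\frac12$. The point $x'$ solves the problem with parameter
$$Mx'+sy'=Mx+sy+(1-s)M(x'-x).$$
Both this parameter and $Mx+sy$ lie in $\eta\mathbb B$. So there is $x''\in S(Mx+sy)$ with $\|x''-x'\|\le\frac12\|x'-x\|$. By (2.3), $x''$ is a twin of $(x,sy)$. Finitely many repetitions yield
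$$(x,y)\in W,\quad 0<t\le1\quad\Longrightarrow\quad(x,ty)\in W.\tag{2.4}$$

*Step 2: choice of a generic pair.* For each $h\in H$, the function $(x,y)\mapsto\operatorname{dist}(h,N(x))$ is finite on $G$. It is lower semicontinuous, because $G$ is sequentially closed under norm convergence in $x$ and weak convergence in $y$. Its points of continuity therefore form a residual set.

By Baire's theorem, we can fix $(x,y)\in W$ at which these functions are continuous for all $h$ in a countable dense set. As they are nonexpansive in $h$, continuity holds for every $h$. Thus, if $(x_k,y_k)\to(x,y)$ in $G$, every element of $N(x)$ is a norm limit of elements of $N(x_k)$. By polarity,
$$(x_k,y_k)\to(x,y)\text{ in }G,\quad u_k\in T(x_k),\quad u_k\rightharpoonup u\quad\Longrightarrow\quad u\in T(x).\tag{2.5}$$

Put $L:=T(x)\cap y^\perp$ and $\Omega_t:=(\Omega-x)/t$. For $d\in L$,
$$d_t:=\Pi_{\Omega_t}(y+d)\to\Pi_{T(x)}(y+d)=d\quad\text{as }t\downarrow0.$$
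The pairs $(x+td_t,\ y+d-d_t)$ belong to $G$ and tend to $(x,y)$. Since $-d_t\in T(x+td_t)$, (2.5) gives $-d\in T(x)$. Hence
$$L=T(x)\cap(-T(x))$$
is a closed subspace. It is $\kappa$-stable by Lemma 2, so Lemma 3 gives
$$u\in L,\quad Mu\perp L\quad\Longrightarrow\quad u=0.\tag{2.6}$$
We shall contradict (2.6).

*Step 3: nearby points with small curvature along $L$.* Define
$$\rho_t(h):=\max_{e\in\Omega_t}\Big\{\langle y+h,e\rangle-\tfrac12\|e\|^2\Big\}.$$
This function is $C^1$, with $\nabla\rho_t(h)=\Pi_{\Omega_t}(y+h)$, $\rho_t(0)=0$ and $\nabla\rho_t(0)=0$. For $h\in L$, the value $\rho_t(h)$ increases to $\frac12\|h\|^2$ as $t\downarrow0$.

Choose increasing finite-dimensional subspaces $D_k\subset L$ whose union is dense in $L$. By Dini's theorem, there are $t_k\downarrow0$ such that
$$\rho_{t_k}(h)\ge\frac12\|h\|^2-\frac1{2k^3}\quad\forall h\in D_k\cap\mathbb B.$$
For $k\ge2$, let $h_k$ minimize $\rho_{t_k}(h)-\frac12(1-\frac1k)\|h\|^2$ over $D_k\cap\mathbb B$. The minimal value is nonpositive, so $\|h_k\|\le1/k$. Put
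$$e_k:=\Pi_{\Omega_{t_k}}(y+h_k),\qquad v_k:=y+h_k-e_k\in N_{\Omega_{t_k}}(e_k).$$
Then $\|e_k\|\le\|h_k\|$, whence $e_k\to0$ and $v_k\to y$. Minimality and the first-order condition at $h_k$ give
$$\rho_{t_k}(h_k+h)-\rho_{t_k}(h_k)-\langle e_k,h\rangle\ge\tfrac12\big(1-\tfrac1k\big)\|h\|^2\quad\forall h\in D_k\cap\tfrac12\mathbb B.$$
With $w:=\Pi_{\Omega_{t_k}}(y+h_k+h)-e_k$, the left-hand side equals
$$\langle v_k,w\rangle+\tfrac12\|h\|^2-\tfrac12\|w-h\|^2.$$
So for every $h\in D_k\cap\frac12\mathbb B$ there is $w$ such that
$$e_k+w\in\Omega_{t_k},\qquad\tfrac12\|w-h\|^2-\langle v_k,w\rangle\le\frac{\|h\|^2}{2k}.\tag{2.7}$$
Note that $-\langle v_k,w\rangle\ge0$ here.

*Step 4: these points have no twins.* Put $x_k:=x+t_ke_k$. Since $(x_k,v_k)\to(x,y)$ in $G$, we have $(x_k,v_k)\in W$ for large $k$. By (2.4), the pair $(x_k,t_kv_k)$ has a twin $x_k'=x+t_ke_k'$. Thus there is $v_k'\in N_{\Omega_{t_k}}(e_k')=N(x_k')$ with
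$$Me_k'+v_k'=Me_k+v_k\to y.\tag{2.8}$$
By (2.3), $r_k:=\|e_k'-e_k\|$ satisfies $0<r_k\le\kappa\|v_k\|$. Lemma 3 gives $S_{T(x)}(y)=\{0\}$, so Lemma 1 (i) shows that $e_k'\to0$. Consequently, $r_k\to0$ and $(x_k',v_k')\to(x,y)$ in $G$.

Let $u_k:=(e_k'-e_k)/r_k$, and pass to a subsequence with $u_k\rightharpoonup u$. By (2.8) and the monotonicity of the normal cone map, $\langle Mu_k,u_k\rangle\le0$. Hence $u\ne0$ by (G1). Further, $u_k\in T(x_k)$ and $-u_k\in T(x_k')$, so two applications of (2.5) give $u\in L$.

Fix $d\in\bigcup_jD_j$. For large $k$, apply (2.7) to $h=r_kd$ and write $w=r_kd_k$. This gives
$$d_k\to d,\qquad\langle v_k,d_k\rangle/r_k\to0.$$
The vector $v_k'=v_k-r_kMu_k$ is normal to $\Omega_{t_k}$ at $e_k'$, and $e_k+r_kd_k\in\Omega_{t_k}$. Therefore $\langle v_k',d_k-u_k\rangle\le0$. Together with $\langle v_k,u_k\rangle\le0$, this yields
$$\langle Mu_k,d_k-u_k\rangle\ge\frac{\langle v_k,d_k-u_k\rangle}{r_k}\ge\frac{\langle v_k,d_k\rangle}{r_k}\to0.$$
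It follows that $\langle Mu,d\rangle\ge-m$. This holds for all $d$ in a dense linear subspace of $L$, so $Mu\perp L$. We have contradicted (2.6). □

## 3 Stability of Variational Inequalities and Complementarity Problems

We now return to (1.1). Write $\Pi=\Pi_\Omega$ and consider Robinson's *normal map*
$$f(z):=F(\Pi z)+z-\Pi z.$$
Call a continuous map $f$ between Hilbert spaces *regular* at $z$ if $f^{-1}$ has the Aubin property around $(f(z),z)$. Call it *invertible* at $z$ if it is also injective near $z$.

The locally Lipschitz substitutions $x=\Pi z$ and $z=x+p-F(x)$ identify the graphs of $S$ and $f^{-1}$. Thus the Aubin property of $S$ corresponds to regularity of $f$, and strong regularity corresponds to invertibility. The next lemma is standard.

**Lemma 4** *Let $f$ be regular at $\bar z$ with modulus $\kappa$, and let $g$ be Lipschitz near $\bar z$ with constant $\ell<1/(2\kappa)$. Then $f+g$ is regular at $\bar z$, and it is invertible there if and only if $f$ is.*

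*Proof* By the Lyusternik–Graves theorem [6, Theorem 5E.1], $f+g$ is regular with every modulus $\kappa'>\kappa/(1-\kappa\ell)$. Choose such a $\kappa'$ with $\kappa'\ell<1$. If one of the two maps is locally injective, it locally multiplies distances by at least $1/\kappa'$. The other then multiplies them by at least $1/\kappa'-\ell>0$. □

**Theorem 2** *Let $\Omega\subset H$ be closed and convex, and let $\bar y\in N_\Omega(\bar x)$. Let $F$ be $C^1$ near $\bar x$, with $F'(\bar x)$ satisfying (1.2). If $S$ has the Aubin property around*
$$(F(\bar x)+t\bar y,\ \bar x)\quad\text{for every }t\in[0,1],$$
*then $S$ is strongly regular at each of these points.*

*Proof* Put $M:=F'(\bar x)$ and $z_t:=\bar x+t\bar y$. The map $(F-M)\circ\Pi$ has arbitrarily small Lipschitz constants near each $z_t$. By Lemma 4, we may therefore assume that $F=M$.

Let $J$ be the set of $t\in[0,1]$ for which $f$ is invertible at $z_t$. It is relatively open, and $0\in J$ by Theorem 1.

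For $t>0$, the map $\sigma_t:=\Pi+t(I-\Pi)$ is bi-Lipschitz, with inverse $\sigma_{1/t}$. It sends $z_1$ to $z_t$, and
$$f\circ\sigma_t=M\Pi+t(I-\Pi).$$
Let $t>0$ belong to the closure of $J$. Then $f\circ\sigma_t$ is regular at $z_1$. For positive $s\in J$, the map $f\circ\sigma_s$ is invertible at $z_1$, and it differs from $f\circ\sigma_t$ by a map with Lipschitz constant $|s-t|$. Taking $s$ close to $t$ and applying Lemma 4, we get $t\in J$. Hence $J=[0,1]$. □

So whenever the Aubin property holds without local uniqueness, as in the example of [11], it must fail at a shorter normal with the same foot. In particular, the Aubin property at all points of the graph is equivalent to strong regularity at all points. A common modulus gives more.

**Theorem 3** *Let $\Omega\subset H$ be nonempty, closed and convex. Let $F$ be $C^1$ on an open set containing $\Omega$, with $F'(x)$ satisfying (1.2) for each $x\in\Omega$. Suppose that $S$ has the Aubin property with the same modulus $\kappa$ around every point of its graph. Then $S$ is single-valued and $\kappa$-Lipschitz on all of $H$. This applies, in particular, if*
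$$S(p)\subset S(p')+\kappa\|p-p'\|\mathbb B\quad\forall p,p'\in H.$$

*Proof* By Theorem 2, $f:H\to H$ is a local homeomorphism. We use the following criterion [17]. Such a map is a homeomorphism onto $H$ if, whenever $z:[0,s_0)\to H$ is continuous, $s_0<\infty$ and $f(z(s))=p_0+sq$, the limit of $z(s)$ as $s\uparrow s_0$ exists.

For such a path, $x(s):=\Pi z(s)$ locally follows a single-valued localization of $S$. It is therefore Lipschitz with constant $\kappa\|q\|$, and it has a limit in $\Omega$. Then
$$z(s)=x(s)+p_0+sq-F(x(s))$$
has a limit as well. So $S=\Pi\circ f^{-1}$ is single-valued on $H$. Being locally $\kappa$-Lipschitz, it is globally so. □

Exchanging the roles of the point and the normal, we can treat the inclusion
$$p\in F(x)+\partial j(x),\tag{3.1}$$
where $j$ is proper, lower semicontinuous and sublinear. For $j=\delta_C$, with $C$ a closed convex cone, this is a complementarity problem. Adding a continuous seminorm to $\delta_C$ gives the form of a contact problem with given friction and zero initial gap.

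**Theorem 4** *Let $S$ be the solution map of (3.1).*

(i) *Let $F$ be $C^1$ near $0$, let $F'(0)$ satisfy (1.2), and let $0\in S(\bar p)$. Then $S$ has the Aubin property around $(\bar p,0)$ if and only if it is strongly regular there.*

(ii) *Let $F$ be a bounded linear operator satisfying (1.2). If $S$ has the Aubin property with a common modulus around all points of its graph, then $S$ is single-valued and Lipschitz on $H$.*

*Proof* With $\Omega:=\partial j(0)$, we have $y\in\partial j(x)$ if and only if $x\in N_\Omega(y)$. The substitution $z=x+y$ thus turns (3.1) into $p=F(z-\Pi z)+\Pi z$. In case (i) we linearize $F$ by Lemma 4. In both cases it remains to study
$$f:=M(I-\Pi)+\Pi.$$

We claim that regularity of $f$ along the segment $[\Pi z,z]$ implies invertibility at $z$. If $M$ is an isomorphism, then $M^{-1}$ satisfies an inequality of the form (1.2), and
$$M^{-1}f=M^{-1}\Pi+I-\Pi$$
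is a normal map. So Theorem 2 applies.

In general, (G2) shows that $M$ is a norm limit of isomorphisms. Those close to $M$ satisfy (1.2) with a smaller $\alpha$. By compactness, $f$ has a common modulus of regularity along the segment. Lemma 4 therefore reduces the claim to the case just treated.

In (i), the reference point $z=\bar p-F(0)$ lies in $\Omega$, so the segment is a single point. In (ii), the claim shows that $f$ is a local homeomorphism, and the proof of Theorem 3 applies with $x(s)=z(s)-\Pi z(s)$. □

The change of variables used in [11] now gives the equivalence for conic constraints in Hilbert space. The cone is arbitrary, and a reduction is needed only at the reference point.

**Corollary 1** *Let $C$ be a closed convex cone in a separable Hilbert space $Y$. Near $\bar x$, let $F$ be $C^1$ and let $g:H\to Y$ be $C^2$, with $g(\bar x)=0$ and $g'(\bar x)$ surjective. Suppose that $F(\bar x)+g'(\bar x)^*\bar\lambda=0$ with $\bar\lambda\in C^\circ$, and that the derivative $M$ of $x\mapsto F(x)+g'(x)^*\bar\lambda$ at $\bar x$ satisfies (1.2). Then the solution map of*
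$$p\in F(x)+g'(x)^*N_C(g(x))$$
*has the Aubin property around $(0,\bar x)$ if and only if it is strongly regular there.*

*Proof* Put $E:=\ker g'(\bar x)$ and $h(x):=(g(x),\Pi_E(x-\bar x))$. This is a local $C^2$ diffeomorphism into $Y\times E$. Let $\varphi$ be its inverse, and put
$$\widetilde C:=C\times E,\qquad\bar z:=(\bar\lambda,0),\qquad\widetilde F(\xi):=\varphi'(\xi)^*F(\varphi(\xi)).$$
For $x=\varphi(\xi)$ we have $\widetilde F(\xi)=\varphi'(\xi)^*[F(x)+g'(x)^*\bar\lambda]-\bar z$. Hence $\widetilde F'(0)=\varphi'(0)^*M\varphi'(0)$, which satisfies an inequality of the form (1.2).

Let $\tilde f$ be the normal map of $\widetilde F$ over $\widetilde C$, so that $\tilde f(\bar z)=0$. The locally Lipschitz substitutions $x=\varphi(\Pi_{\widetilde C}z)$ and $z=h(x)+\varphi'(h(x))^*(p-F(x))$ turn the inclusion into
$$p=h'\big(\varphi(\Pi_{\widetilde C}z)\big)^*\tilde f(z).$$
The right-hand side differs from $h'(\bar x)^*\tilde f(z)$ by a product of two Lipschitz maps vanishing at $\bar z$. Such a product has arbitrarily small Lipschitz constants near $\bar z$. It remains to apply Lemma 4 and Theorem 4 (i). □

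In finite dimensions, Theorem 2 leads to criteria in terms of the derivatives of the projection.

**Theorem 5** *Let $\Omega\subset\mathbb R^n$ be closed and convex, let $\bar y\in N_\Omega(\bar x)$, and let $F$ be $C^1$ near $\bar x$. Put $M:=F'(\bar x)$ and $z_t:=\bar x+t\bar y$. The following statements are equivalent.*

(i) *The solution map of (1.1) is strongly regular at $(F(\bar x)+t\bar y,\bar x)$ for all $t\in[0,1]$.*

(ii) *For all $t\in[0,1]$,*
$$-u\in D^*\Pi(z_t)(M^Tu-u)\quad\Longrightarrow\quad u=0.$$

(iii) *The determinants $\det(MV+I-V)$, with $V\in\bar\partial_B\Pi(z_t)$ and $t\in[0,1]$, are nonzero and have the same sign.*

*Proof* As before, we may assume that $f=M\Pi+I-\Pi$. Then
$$D^*f(z)(u)=u+D^*\Pi(z)(M^Tu-u).$$
By the Mordukhovich criterion [21, Theorem 9.43], (ii) says that $f$ is regular at every $z_t$. Hence (i) and (ii) are equivalent by Theorem 2.

Under (i), $f$ is bi-Lipschitz on a ball around each $z_t$. Its Jacobians on this ball are uniformly nonsingular, and their determinants have one sign, since a homeomorphism has constant orientation. This sign is locally constant in $t$, which gives (iii).

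Assume (iii), with common sign $\omega\in\{-1,1\}$, and suppose that $0\in D^*f(z_t)(u)$ with $\|u\|=1$. By compactness of $\bar\partial_B\Pi(z_t)$, there are $c,\varepsilon>0$ and an open ball $B$ around $z_t$ such that
$$\omega\det(f'(z)+A)\ge c\quad\text{for almost all }z\in B\text{ and all }\|A\|\le\varepsilon.$$
At some $z'\in B$, the function $\langle u,f(\cdot)\rangle$ has a Fréchet subgradient of norm less than $\varepsilon$. Put
$$g(z):=f(z)+\varepsilon\|z-z'\|u.$$
Then $\langle u,g(\cdot)\rangle$ has a local minimum at $z'$, so $g$ is not an open map on $B$. On the other hand, $g$ is Lipschitz and $\omega\det g'\ge c$ almost everywhere on $B$. Every such map is open by Reshetnyak's theorem [18], or by strict monotonicity if $n=1$. This contradiction proves (ii). □

For second-order cones, (ii) and (iii) can be evaluated with the formulas of [15]. In contrast to the inverse function theorem of [16], Theorem 5 involves neither semismoothness nor an index condition. Its global form extends Robinson's theorem [20] to all closed convex sets.

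**Corollary 2** *Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $M$ be an $n\times n$ matrix. Then $f=M\Pi+I-\Pi$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$ if and only if there are $c>0$ and $\omega\in\{-1,1\}$ such that*
$$\omega\det\big(M\Pi'(z)+I-\Pi'(z)\big)\ge c$$
*at every point $z$ where $\Pi$ is differentiable.*

*Proof* Necessity follows as in Theorem 5. Conversely, that theorem shows that $f$ is invertible at every point. By Cramer's rule, the inverses of the displayed matrices have a common bound. Since $f$ maps null sets to null sets, the Jacobians of the local inverses of $f$ obey this bound almost everywhere. The local inverses thus have a common Lipschitz constant, and Theorem 3 applies. □

We close with two examples concerning assumption (1.2).

*Example 1* Let $D\subset\mathbb R^n$ be a bounded domain, let $H=H_0^1(D)$, and define
$$\langle Mu,v\rangle:=\int_D\big(\nabla u\cdot\nabla v+(b\cdot\nabla u)v+cuv\big),$$
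where $b$ and $c$ are bounded and measurable. The operator $M$ need not be monotone, but it satisfies (1.2) because $H$ is compactly embedded in $L^2(D)$. So Theorems 2 and 3 apply to every closed convex constraint. One instance is the pointwise second-order cone constraint $|\nabla u|\le1$. No information about the differentiability of the projection is required.

*Example 2* Without (1.2), Theorems 1–4 fail, even for a pointed cone with nonempty interior. Let $H=\ell^2(\mathbb N_0)$, $k_s:=(1,s,s^2,\dots)$ and
$$C:=\big\{x\in H\mid\langle k_s,x\rangle\ge0\ \text{ for all }s\in[\tfrac14,\tfrac12]\big\}.$$
This cone is pointed by the identity theorem for power series, and $(1,0,0,\dots)$ is an interior point.

The closed convex hull of the vectors $k_s$ is compact and does not contain $0$, so it generates a closed cone. Therefore $N_C(x)$ consists of the vectors $-\int k_s\,d\mu(s)$, where $\mu$ is a finite nonnegative measure on $[\frac14,\frac12]$ supported on the zeros of $s\mapsto\langle k_s,x\rangle$.

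Let $M$ be the backward shift, $(Mx)_j=x_{j+1}$. Since $Mk_s=sk_s$, we have $MN_C(x)=N_C(x)$. Hence $p\in Mx+N_C(x)$ if and only if $x=\Pi_Cz$ for some $z$ with $Mz=p$. In other words,
$$S(p)=\big\{\Pi_C(a,p_0,p_1,\dots)\mid a\in\mathbb R\big\}.$$
This map is Lipschitz in the Hausdorff metric with constant $1$. Yet $S(0)$ contains the whole ray of points $(a,0,0,\dots)$ with $a\ge0$.

The same formula holds if we regard $C$ as a cone in $\ell^2(\mathbb Z)$ and let $M$ be the bilateral shift. So (1.2) cannot be replaced by invertibility of $M$, or even by orthogonality.

## 4 Conclusion

Under Gårding's inequality, the Aubin property along a normal segment implies local uniqueness over every closed convex set in a separable Hilbert space. A second solution would persist as the normal is shortened, and near a generic pair it would produce a kernel vector that stability excludes. The results on cones, on globally Lipschitz solution maps and on normal maps all follow from this fact.

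The condition on the whole segment is sufficient for strong regularity at its endpoint, but we do not claim that it is necessary. We also do not know whether Theorem 1 holds for self-adjoint operators that violate (1.2).
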